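# PRESCRIBED DISTANCE FUNCTIONS IN SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $K$ be a closed subspace of finite codimension in a separable infinite dimensional Banach space with a $C^\infty$ norm. It is shown that every norm on the quotient whose square is strongly convex and has a Lipschitz gradient is the distance to $K$ for some equivalent, strictly convex, $C^\infty$ norm. Consequently $\ell^2$ has $C^\infty$ norms, arbitrarily close to the usual one, for which the distance to a circular cylinder is twice differentiable only on a first category subset of the exterior. In $L^4$, with its usual norm, there is a convex cylinder bounded by a quadric whose distance function is twice Fréchet differentiable at no exterior point.

**Introduction.** For a closed convex subset $K$ of a real Banach space $X$, let $d_K$ be the distance to $K$, and let $P_K$ be the metric projection when $K$ is a Chebyshev set. Holmes [6] proved two smoothness theorems about these maps. If $X$ is a Hilbert space and $K$ is a convex body with $C^{p+1}$ boundary, $p\ge1$, then outside $K$ the function $d_K$ is of class $C^{p+1}$ and $P_K$ is of class $C^p$. If the norm is merely Fréchet differentiable and $K$ is a convex Chebyshev set, then $d_K$ is still of class $C^1$ there. We ask how far the second theorem can be improved when both the norm and the set are as smooth as we please.

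The first theorem has been provided with a converse by Fitzpatrick and Phelps [4], and extended to nonconvex sets [3], [13], always with the Hilbert norm. For other norms the question is one about vector sums and shadows. Indeed the level surfaces of $d_K$ bound sums of $K$ with balls, and if $K$ is a subspace then $d_K$ is a quotient norm, whose ball is a shadow of the ball of $X$. Lipschitz continuity of the gradient survives these operations (see [8]), but higher smoothness may not. Kiselman [7] showed that a plane shadow of a $C^\infty$ convex body in $R^3$ has a twice differentiable boundary which need not be of class $C^2$. Sedykh [14] found in higher dimension a shadow which is not twice differentiable, and Boman [2] found two plane $C^\infty$ convex sets whose sum is not $C^5$. In the positive direction, Hájek and Talponen [5, Lemma 2.4] perturb a smooth norm so as to make its quotients by a sequence of finite dimensional subspaces smooth.

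The examples just cited exhibit particular singularities. Our main result says that in infinite dimensions the distance function can be prescribed outright. Suppose that $X$ is separable and infinite dimensional, with a $C^\infty$ norm, and that $K$ is a closed subspace of finite codimension. Then *any* norm on $X/K$ whose square is strongly convex and has a Lipschitz gradient equals $d_K$ for an equivalent, strictly convex, $C^\infty$ norm on $X$. Thus, among strongly convex quotient norms, no regularity beyond a Lipschitz gradient follows from smoothness of the data. The Lipschitz condition is necessary for norms whose second derivative is bounded on the unit sphere, and an example shows that strong convexity cannot simply be omitted.

The construction records the position of a point of $X/K$, at finer and finer scales, in separate coordinates of $K$. The use of many variables to make rough data smooth goes back to the examples of Whitney [16] and Kupka [9] concerning critical values. We also borrow the successive corrugations of Nash [11], the idea of gaining resolution in a convex shadow with each new variable from Ben-Tal and Nemirovski [1], and the quadratic sup-convolution of Lasry and Lions [10]. The difficulty is to retain convexity through infinitely many scales while reproducing the given norm exactly.

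Two lemmas are prepared in §1, and the construction is carried out for functions in §2. The main result is deduced in §3 and applied in §4 to a circular cylinder in renormed Hilbert space. The Appendix gives an independent example in $L^4$, where no renorming is needed.

**1. Preliminaries.** Derivatives are taken in the sense of Fréchet, and smoothness of a norm refers to the complement of the origin. Euclidean norms are written $|\cdot|$, and $B[u]$ stands for $B(u,u)$ when $B$ is bilinear. We call a function $f$ on $R^n$ *pinched* if it has a Lipschitz gradient and is strongly convex, that is, $f-\frac a2|\cdot|^2$ is convex for some $a>0$. A norm $\nu$ is called pinched if $\frac12\nu^2$ is.

Fix an odd, periodic, $C^\infty$ curve $g:R\to R^2$ of unit speed, for instance the figure eight $(\sin\tau,\sin2\tau)$ parametrized by arc length from $\tau=0$. Define $\Gamma:R^n\to R^{2n}$ by $\Gamma(\theta)=(g(\theta_1),\dots,g(\theta_n))$. Each $D\Gamma(\theta)$ is a linear isometry. The first lemma recovers the parameter from a point near the image of $\Gamma$, provided the parameter is already known roughly.

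**Lemma 1.** *There are $r>0$ and an odd $C^\infty$ map $\Delta:R^n\times\{z\in R^{2n}:|z|<r\}\to R^n$, with bounded derivatives of every order, having the following properties.*

(a) $|\Delta(\theta,z)|\le2|z|$.

(b) *The map $\Theta(\theta,v)=\theta+\Delta(\theta,v-\Gamma(\theta))$ is locally independent of $\theta$, and $\Theta(\theta,\Gamma(\theta'))=\theta'$ whenever $|\theta-\theta'|<r$.*

(c) *The even function*
$$\kappa(\theta,z)=\tfrac12\left(|\Delta|^2+|\Gamma(\theta)+z-\Gamma(\theta+\Delta)|^2-|z|^2\right)$$
*satisfies $\|D^i\kappa(\theta,z)\|\le C|z|^{3-i}$ for $i=0,1,2$.*

**Proof.** Consider the equation
$$D\Gamma(\theta')^{*}(v-\Gamma(\theta'))=0,\qquad v=\Gamma(\theta)+z,\quad\theta'=\theta+\Delta.\tag{1.1}$$
At $z=0$, $\Delta=0$ it is satisfied, and the derivative of its left side in $\Delta$ is $-I$. By the implicit function theorem and periodicity, there are $r'>2r>0$ such that for $|z|<r$ it has exactly one solution with $|\Delta|<r'$. Decreasing $r$, we may assume that this solution has bounded derivatives. Uniqueness makes it odd.

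We have $\Delta=D\Gamma(\theta)^*z+O(|z|^2)$, which gives (a) for small $r$. As an equation between $\theta'$ and $v$, (1.1) does not contain $\theta$, so uniqueness gives (b). Finally,
$$\Gamma(\theta)+z-\Gamma(\theta+\Delta)=(I-D\Gamma(\theta)D\Gamma(\theta)^*)z+O(|z|^2).$$
By the Pythagorean theorem $\kappa=O(|z|^3)$, and Taylor's formula gives (c). q.e.d.

The scales of the construction depend on a small number $\eta>0$. For $k\ge1$ put
$$\eta_k=12^{-k}\eta,\quad s_1=\eta,\quad s_{k+1}=\eta_k^6s_k,\quad\rho_k=\eta_k^8s_k=\eta_k^2s_{k+1},\quad M_k=\eta_k^{-6}.\tag{1.2}$$
Note that $s_k$ decreases faster than any geometric sequence, whereas $s_k/s_{k+1}$ grows only geometrically. In §§1 and 2 the constants $C$ and $C_m$ are independent of $\eta$ and of the indices numbering the scales.

The next lemma splits a pinched function into smooth pieces, one for each scale.

**Lemma 2.** *Let $f$ be pinched, with $aI\le D^2f\le I$ almost everywhere, $a>0$. If $\eta$ is small enough, there are $C^\infty$ functions $h_k$ on $R^n$ and continuous maps $x\mapsto x_k\in R^n$ $(k\ge0)$, with $x_0=x$, having the following properties.*

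(a) *We have $|h_0-f|\le s_2^2$, and $|h_k|\le3^ks_{k+1}^2$, $|\nabla h_k|\le3^ks_{k+1}$ for $k\ge1$. Also $\|D^mh_k\|\le C_m3^ks_{k+2}^{2-m}$ for $k\ge0$, $m\ge2$. If $f$ is even, so is each $h_k$.*

(b) *For $k\ge1$ we have $|x_k-x_{k-1}|\le\eta_k\rho_k$ and*
$$M_k(x_k-x_{k-1})+\nabla h_k(x_k)+M_{k+1}(x_k-x_{k+1})=0.\tag{1.3}$$
*Moreover,*
$$f(x)=h_0(x)+\sum_{k\ge1}\left(\tfrac12M_k|x_k-x_{k-1}|^2+h_k(x_k)\right).\tag{1.4}$$

(c) *If $u_0,\dots,u_j\in R^n$ and $|u_k-u_{k-1}|\le4\rho_k$ for $1\le k\le j$, then $\sum_{k=0}^jD^2h_k(u_k)\ge\frac a2I$.*

**Proof.** Set $f_0=f$, and suppose $f_k$ has been defined with $\operatorname{Lip}\nabla f_k\le3^k$. Let $h_k$ be its convolution with a fixed even, nonnegative mollifier, scaled to have support in the ball of radius $s_{k+2}$. Then $g_k=f_k-h_k$ satisfies
$$|g_k|\le3^ks_{k+2}^2,\qquad|\nabla g_k|\le3^ks_{k+2},\qquad\operatorname{Lip}\nabla g_k\le2\cdot3^k\le M_{k+1}/3.$$
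Define
$$f_{k+1}(y)=\max_u\left(g_k(u)-\tfrac12M_{k+1}|u-y|^2\right),\qquad\Phi_k=I-M_{k+1}^{-1}\nabla g_k.$$
The map $\Phi_k$ is a bi-Lipschitz homeomorphism of $R^n$, and $\operatorname{Lip}\Phi_k^{-1}\le3/2$. The function being maximized is strongly concave, and its maximum is attained where $\Phi_k(u)=y$. Hence, setting $x_{k+1}=\Phi_k(x_k)$, we have
$$f_k(x_k)=h_k(x_k)+\tfrac12M_{k+1}|x_{k+1}-x_k|^2+f_{k+1}(x_{k+1}),\tag{1.5}$$
$$\nabla f_{k+1}(x_{k+1})=M_{k+1}(x_k-x_{k+1})=\nabla g_k(x_k).\tag{1.6}$$
In particular $\operatorname{Lip}\nabla f_{k+1}\le3^{k+1}$, so the induction continues.

By (1.6) and the inequalities $g_k\le f_{k+1}\le\sup g_k$, the bounds for $g_k$ and $\nabla g_k$ pass to $f_{k+1}$, and thence to $h_{k+1}$. The rest of (a) is standard for mollifiers. Next, (1.6) gives (1.3), and also
$$|x_k-x_{k-1}|\le3^{k-1}s_{k+1}/M_k\le\eta_k\rho_k.$$
Since $f_k\to0$ uniformly, summation of (1.5) gives (1.4).

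We turn to (c). If $B=D^2g_k(x_k)$ exists, then by (1.6)
$$D^2f_{k+1}(x_{k+1})=B(I-B/M_{k+1})^{-1}\ge B=D^2f_k(x_k)-D^2h_k(x_k).$$
The map $x\mapsto x_j$ is a bi-Lipschitz homeomorphism. Therefore, for almost every value of $x_j$,
$$D^2f_j(x_j)+\sum_{k<j}D^2h_k(x_k)\ge D^2f(x)\ge aI.\tag{1.7}$$
If $|x_j-u_j|\le s_{j+2}$ and $k<j$, then
$$|x_k-u_k|\le s_{j+2}+5\sum_{l=k+1}^j\rho_l\le C\rho_{k+1}.$$
By (a), $D^2h_k(x_k)$ then differs from $D^2h_k(u_k)$ by at most $C3^k\rho_{k+1}/s_{k+2}=C3^k\eta_{k+1}^2$. For small $\eta$ these errors total at most $a/2$. Replace $x_k$ by $u_k$ for $k<j$ in (1.7), and average over $x_j$ with the mollifier centered at $u_j$. This gives (c). q.e.d.

**2. Construction of a smooth convex function.** Let $E$ be the Banach space of bounded sequences $t=(t_1,t_2,\dots)$ in $R^{2n}$, with $\|t\|=\sup|t_k|$. This section is occupied by the proof of the following theorem.

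**Theorem 1.** *Let $f$ be a pinched function on $R^n$, and let $\varepsilon>0$. There are a $C^\infty$ function $F$ on $R^n\times E$ and a continuous map $T=(T_k):R^n\to E$ such that*

(a) *$D^2F[w]>0$ at every point and for every $w\ne0$, and each derivative of $F$ of order at least two is bounded;*

(b) *$f(x)=F(x,T(x))=\min_tF(x,t)$ for all $x$;*

(c) *$\sum_k\sup_x|T_k(x)|\le\varepsilon$, and $|F(x,t)-f(x)|\le\varepsilon(1+\|t\|)$.*

*If $f$ is even, so is $F$.*

**Proof of Theorem 1.** After multiplication by a constant we may assume that $aI\le D^2f\le I$ almost everywhere, so that Lemma 2 applies.

Choose an even $C^\infty$ function $H$ on $R^{2n}$ which equals $\frac12|z|^2$ for $|z|\le2$, has a positive definite Hessian everywhere, and has bounded derivatives of all positive orders. One may take $H(z)=\int_0^{|z|}\sigma$, where $\sigma$ is smooth, $\sigma(\tau)=\tau$ on $[0,2]$, $\sigma'>0$, and $\sigma'(\tau)=e^{-\tau}$ for large $\tau$. Choose also a $C^\infty$ function $\phi:R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[3/2,\infty)$. Put
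$$\Gamma_k(u)=s_k\Gamma(u/s_k),\qquad H_k(z)=M_k\rho_k^2H(z/\rho_k).$$
Then
$$|\Gamma_k|\le Cs_k,\qquad|\nabla H_k|\le CM_k\rho_k=C\eta_k^2s_k.\tag{2.1}$$

We work first with variables $x\in R^n$ and $v_1,v_2,\ldots\in R^{2n}$. Let $U_0$ be the whole space, $\chi_0=1$, and $\xi_0=x$. For $k\ge1$ define successively
$$z_k=v_k-\chi_{k-1}\Gamma_k(\xi_{k-1}),\qquad e_k=\sum_{i=1}^k|z_i|^2/\rho_i^2,$$
$$U_k=\{e_k<1+2^{1-k}\},\qquad\chi_k=\phi(2^k(e_k-1)),$$
$$\xi_k=\xi_{k-1}+s_k\Delta(\xi_{k-1}/s_k,z_k/s_k)\quad\text{on }U_k.$$
These objects depend only on $x,v_1,\dots,v_k$. The sets $U_k$ are open and decreasing. The support of $\chi_k$ lies in $U_k$, and products with $\chi_k$ are extended by zero. Thus $z_k$, $e_k$ and $\chi_k$ are everywhere smooth.

On $U_k$ we have $\chi_{k-1}=1$ and $|z_k|<2\rho_k=2\eta_k^8s_k$. Hence $\xi_k$ is well defined for small $\eta$, and
$$\xi_k=s_k\Theta(\xi_{k-1}/s_k,v_k/s_k),\qquad|\xi_k-\xi_{k-1}|\le4\rho_k.\tag{2.2}$$
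By Lemma 1(b), *$\xi_k$ is locally a function of $v_k$ alone.*

Put $c_k=M_ks_k^2\,\kappa(\xi_{k-1}/s_k,z_k/s_k)$ on $U_k$, and define
$$F_k=H_k(z_k)+\chi_k\,(h_k(\xi_k)+c_k).$$
The term $c_k$ has been chosen so that on $U_{k+1}$
$$F_k=\tfrac12M_k|\xi_k-\xi_{k-1}|^2+\tfrac12M_k|v_k-\Gamma_k(\xi_k)|^2+h_k(\xi_k).\tag{2.3}$$

The individual $F_k$ need not be convex, but we now show that the sums $G_N=h_0(x)+F_1+\dots+F_N$ are. Dots will denote derivatives along an affinely parametrized line in the space of $(x,v_1,\dots,v_N)$.

**Lemma 3.** *If $\eta$ is small enough, then for every $N$, at every point of every line,*
$$\ddot G_N\ge\frac a4|\dot x|^2+\frac12\sum_{k=1}^ND^2H_k(z_k)[\dot z_k].\tag{2.4}$$

**Proof.** Let $j\le N$ be the largest index for which the point lies in $U_j$. Near the point, $\chi_k=1$ for $k<j$, and $\chi_k=0$ for $j<k\le N$. Define $q\ge0$ by
$$q^2=|\dot x|^2+\sum_{k=1}^jM_k|\dot z_k|^2=|\dot x|^2+\sum_{k=1}^jD^2H_k(z_k)[\dot z_k].$$

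We first estimate the derivatives of $\xi_k$ and $z_k$ for $1\le k\le j$. Clearly $|\dot z_k|\le\eta_k^3q$. Since $\Delta(\theta,0)=0$, the derivative of $\Delta$ in $\theta$ is $O(|z|)$, and so
$$|\dot\xi_k-\dot\xi_{k-1}|\le C\eta_k^8|\dot\xi_{k-1}|+C\eta_k^3q.$$
By induction, for small $\eta$,
$$|\dot\xi_k|\le2q,\qquad|\dot\xi_k-\dot\xi_{k-1}|\le C\eta_k^3q.\tag{2.5}$$
From $v_k=z_k+\Gamma_k(\xi_{k-1})$ we get $|\dot v_k|\le3q$. Now $\ddot v_k=0$, $\ddot\xi_0=0$, and $\xi_k$ is locally a function of $v_k$ alone. Thus (2.2) gives the first of the estimates
$$|\ddot\xi_k|\le Cq^2/s_k,\qquad|\ddot z_k|\le Cq^2/s_k,\tag{2.6}$$
and the second follows on differentiating $\Gamma_k(\xi_{k-1})$ twice.

Next we estimate the cutoff $\chi_j$ when $j\ge1$. By (1.2),
$$|\dot e_j|\le Cq\sum_{k=1}^j\frac{\eta_k^3}{\rho_k}\le\frac{C\eta_jq}{s_{j+1}},\qquad|\ddot e_j|\le Cq^2\sum_{k=1}^j\left(\frac{\eta_k^6}{\rho_k^2}+\frac1{\rho_ks_k}\right)\le\frac{C\eta_j^2q^2}{s_{j+1}^2},$$
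each sum being at most twice its last term. Therefore
$$|\dot\chi_j|\le C2^j\eta_jq/s_{j+1},\qquad|\ddot\chi_j|\le C4^j\eta_j^2q^2/s_{j+1}^2.\tag{2.7}$$
By (2.1) and (2.5)–(2.7), the estimate for $\ddot z_k$ in (2.6) holds also for $k=j+1\le N$. This remains true for $j=0$, since $\chi_0$ is constant. For $k>j+1$ we have $\ddot z_k=0$. Using (2.1) once more, we obtain
$$(H_k(z_k))^{\cdot\cdot}\ge D^2H_k(z_k)[\dot z_k]-C\eta_k^2q^2,\qquad1\le k\le N.\tag{2.8}$$

For $1\le k\le j$, Lemma 1(c) together with (2.5) and (2.6) gives
$$|c_k|\le C\eta_k^6s_{k+1}^2,\qquad|\dot c_k|\le C\eta_k^4s_{k+1}q,\qquad|\ddot c_k|\le C\eta_k^2q^2.\tag{2.9}$$
Also, for $0\le k\le j$,
$$(h_k(\xi_k))^{\cdot\cdot}=D^2h_k(\xi_k)[\dot\xi_k]+\langle\nabla h_k(\xi_k),\ddot\xi_k\rangle.$$
The last term vanishes for $k=0$. Otherwise its modulus is at most $C3^k\eta_k^6q^2$, by Lemma 2(a) and (2.6). By (2.5), replacing $\dot\xi_k$ by $\dot\xi_j$ in the first term changes it by at most $C3^k\eta_{k+1}^3q^2$.

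There remain, for $j\ge1$, the terms in which the factor $\chi_j$ of $b=h_j(\xi_j)+c_j$ is differentiated. We have $|b|\le C3^js_{j+1}^2$ and $|\dot b|\le C3^js_{j+1}q$. Hence, by (2.7),
$$|2\dot\chi_j\dot b+\ddot\chi_jb|\le C(6^j\eta_j+12^j\eta_j^2)q^2.$$

Since $\eta_k=12^{-k}\eta$, all these errors total at most $C\eta q^2$. We have shown that
$$\ddot G_N\ge\sum_{k=1}^ND^2H_k(z_k)[\dot z_k]+\Big(\sum_{k<j}D^2h_k(\xi_k)+\chi_jD^2h_j(\xi_j)\Big)[\dot\xi_j]-C\eta q^2.$$
The form in large parentheses is $D^2h_0(x)$ if $j=0$. Otherwise it is a convex combination of the sums up to $j-1$ and up to $j$. In either case it is at least $\frac a2I$, by (2.2) and Lemma 2(c). Finally $|\dot\xi_j|^2\ge|\dot x|^2-C\eta q^2$ by (2.5). Taking $\eta$ so small that the total error is at most $aq^2/4$, and recalling that $a\le1$, we obtain (2.4). q.e.d.

From now on we regard $F_k$ as a function on $R^n\times E$, by means of the substitution
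$$v_k=2^k\eta^{-1}s_kt_k.\tag{2.10}$$

**Lemma 4.** *For each $m\ge1$ there is a number $A$, depending on $m$ and $\eta$ but not on $k$, such that $\|D^mF_k\|\le A^ks_k^2$ throughout $R^n\times E$.*

**Proof.** Call a sequence of maps *moderate* if, for each $m\ge1$, the $m$th derivative of the $k$th map is bounded on its domain by $A^k$, for some $A$ independent of $k$. The numbers $M_k$, $s_k/\rho_k$ and $s_k/s_{k+2}$ grow only geometrically.

By (2.2) and (2.10), $\xi_k/s_k$ is locally of the form $\Theta(\theta_0,2^kt_k/\eta)$ with $\theta_0$ constant. So $\xi_k/s_k$ is moderate on $U_k$, and hence $\xi_{k-1}/s_k$ is moderate on $U_{k-1}$. On $U_k$ the map
$$z_k/\rho_k=(s_k/\rho_k)\left(2^kt_k/\eta-\Gamma(\xi_{k-1}/s_k)\right)$$
is therefore moderate, and it is bounded by $2$. Since $e_k$ has only $k$ terms, it is moderate on $U_k$. Consequently $\chi_k$ is moderate on the whole space, and then so are $\chi_{k-1}\Gamma(\xi_{k-1}/s_k)$ and $z_k/\rho_k$.

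It follows that $s_k^{-2}H_k(z_k)=\eta_k^{10}H(z_k/\rho_k)$ is moderate. By Lemma 1 and Lemma 2(a), the functions $s_k^{-2}c_k$ and $s_k^{-2}h_k(\xi_k)$ are uniformly bounded and moderate on $U_k$. The product rule completes the proof. q.e.d.

We can now finish the proof of Theorem 1. Set $F=h_0+\sum_{k\ge1}F_k$. By (2.1), (2.9) and Lemma 2(a),
$$|F_k|\le C\eta_k^2s_k^2(1+2^k\|t\|/\eta)+C3^ks_{k+1}^2.$$
Thus the series converges uniformly on bounded sets, and $|F-f|\le C\eta(1+\|t\|)$. Since $\sum A^ks_k^2<\infty$ for every $A$, Lemma 4 shows that $F$ is of class $C^\infty$, may be differentiated term by term, and has bounded derivatives of every order $m\ge2$.

Let $w=(\dot x,\dot t)\ne0$. If $\dot x\ne0$, then $D^2F[w]>0$ by (2.4). If $\dot x=0$, let $k$ be the first index with $\dot t_k\ne0$. Then $\dot z_k=\dot v_k\ne0$, and (2.4) again gives a positive lower bound independent of $N\ge k$. This proves (a).

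With the points $x_k$ of Lemma 2, define
$$T_k(x)=2^{-k}\eta\,\Gamma(x_k/s_k).$$
Then $T$ is continuous, and (c) holds for small $\eta$. At the point $(x,T(x))$ we have $v_k=\Gamma_k(x_k)$. We claim that at this point $|z_k|\le\eta_k\rho_k$ and $\xi_k=x_k$ for all $k\ge1$. If this is so for the indices below $k$, then $\chi_{k-1}=1$, and
$$|z_k|=|\Gamma_k(x_k)-\Gamma_k(x_{k-1})|\le|x_k-x_{k-1}|\le\eta_k\rho_k.$$
Hence $e_k\le\sum\eta_i^2<1$, and $\xi_k=x_k$ by (2.2) and Lemma 1(b).

The point therefore lies in every $U_k$, and each formula (2.3) holds on a neighborhood of it. Comparison with (1.4) gives $F(x,T(x))=f(x)$. Only $F_k$ and $F_{k+1}$ contribute to the derivative in $v_k$ at this point. Their combined contribution is the inner product of the left side of (1.3) with the derivative of $\xi_k$, and so vanishes. Since $D_tF$ is a norm limit of functionals involving finitely many coordinates, it follows that $D_tF(x,T(x))=0$. Convexity now gives (b).

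Finally, $\xi_k$ and $z_k$ are odd, while $\chi_k$ and $c_k$ are even. So $F$ is even whenever $f$ is. q.e.d.

**3. Prescribing the distance function.** A Banach space with a closed subspace $Y$ of codimension $n$ is isomorphic to $R^n\times Y$. We may therefore state the main result as follows, identifying $Y$ with $\{0\}\times Y$.

**Theorem 2.** *Let $Y$ be a separable infinite dimensional Banach space whose norm is of class $C^p$, $1\le p\le\infty$. Let $\nu$ be a pinched norm on $R^n$, and let $\varepsilon>0$. Then $R^n\times Y$ has a strictly convex norm of class $C^p$, within a factor $1+\varepsilon$ of $N(x,y)=(\nu(x)^2+\|y\|^2)^{1/2}$, for which $Y$ is a Chebyshev subspace with continuous metric projection and*
$$d_Y(x,y)=\nu(x).$$
*If $Y$ is a Hilbert space, each derivative of the new norm is bounded on its unit sphere.*

**Proof.** By a theorem of Ovsepian and Pełczyński [12], $Y$ has a biorthogonal sequence $(y_i,y_i^*)$ such that $\|y_i^*\|=1$, $\sup\|y_i\|<\infty$, and the $y_i^*$ separate points. Grouping the $y_i^*$ into blocks of length $2n$, we obtain a bounded linear injection $J:Y\to E$.

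Apply Theorem 1 to $f=\frac12\nu^2$. Let $\tau(x)\in Y$ be the sum of the series in the $y_i$ whose coefficients are the scalar coordinates of $T(x)$. By Theorem 1(c), $\tau$ is continuous and $J\tau=T$. Given $\delta>0$, we may also arrange that
$$\|\tau(x)\|\le\delta,\qquad|F(x,Jy)-f(x)|\le\delta(1+\|y\|).$$
Let $\beta$ be the function $\frac12(s-2\delta)_+^2$ mollified at scale $\delta$. It is smooth, convex and nondecreasing, vanishes for $s\le\delta$, and satisfies $|\beta(s)-\frac12s^2|\le2\delta s$ for $s\ge0$. Put
$$\Psi(x,y)=F(x,Jy)+\beta(\|y\|).$$
This function is even, strictly convex and of class $C^p$. Its minimum over $y$ equals $f(x)$ and is attained only at $\tau(x)$. In particular $\Psi(0)=\min\Psi=0$. Moreover,
$$|\Psi-\tfrac12N^2|\le3\delta(1+N).$$
For small $\delta$, therefore, $B=\{\Psi\le\frac12\}$ is the unit ball of a strictly convex norm within a factor $1+\varepsilon$ of $N$.

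At a boundary point $z$ of $B$, convexity gives $D\Psi(z)z\ge\Psi(z)-\Psi(0)=\frac12$. The implicit function theorem, applied to $\Psi(z/\lambda)=\frac12$, shows that the new norm is of class $C^p$. If $Y$ is a Hilbert space, every derivative of $\Psi$ is bounded on $B$, and implicit differentiation gives the last assertion of the theorem.

The image of $B$ under $(x,y)\mapsto x$ is exactly $\{\nu\le1\}$, so $d_Y(x,y)=\nu(x)$. When $\nu(x)=1$, the only point of $B$ over $x$ is $(x,\tau(x))$. Hence $Y$ is a Chebyshev subspace, and
$$P_Y(x,y)=\big(0,\;y-\nu(x)\,\tau(x/\nu(x))\big),\qquad x\ne0.$$
As $\tau$ is bounded and continuous, $P_Y$ is continuous everywhere. q.e.d.

In geometric language, the unit ball of every pinched norm on $R^n$ is an orthogonal shadow of a bounded, strictly convex, $C^\infty$ body in Hilbert space. There is also a converse, whose proof is standard.

**Corollary.** *Let $\nu$ be a norm on $R^n$ whose square is strongly convex. Then $\nu^2$ has a Lipschitz gradient if and only if $\nu$ is the distance to $\ell^2$ for some equivalent $C^\infty$ norm on $R^n\times\ell^2$ whose second derivative is bounded on the unit sphere.*

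**Proof.** One implication is contained in Theorem 2. For the other, let $w$ be the square of the norm on $R^n\times\ell^2$. By homogeneity $D^2w$ is bounded off the origin. Thus, for some $L$,
$$w(x+u,y)+w(x-u,y)\le2w(x,y)+L|u|^2.$$
Taking the infimum over $y$ gives the same inequality for $\nu^2$. The mollifications of $\nu^2$ therefore have Hessians between $0$ and $LI$, and the assertion follows. q.e.d.

**Remark.** Strong convexity cannot be omitted from Theorem 2 when $p\ge2$. Let the unit ball of $\nu$ be the sum of a disc and a segment in $R^2$, so that $\nu^2$ has a Lipschitz gradient. Suppose that $\nu$ were the quotient of a $C^2$ norm by a Chebyshev subspace. Lift the endpoints $x_0,x_1$ of a straight side to unit vectors $z_0,z_1$. The function $u(s)=\|z_1+s(z_1-z_0)\|$ equals $1$ on $[-1,0]$, and hence $u(s)=1+o(s^2)$ as $s\to0$. But for small $s>0$ the circular arc beginning at $x_1$ forces
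$$u(s)\ge\nu(x_1+s(x_1-x_0))\ge1+cs^2,\qquad c>0,$$
a contradiction.

We do not know whether the norm in Theorem 2 can be made real analytic when $Y$ is a Hilbert space.

**4. The second differential of the distance function.** We now apply Theorem 2 to a convex body. In the Hilbert space $X=R^2\times\ell^2$ let
$$K=\{(x,y):|x|\le1\}.$$
For the Hilbert norm, $d_K$ and $P_K$ are real analytic outside $K$. We shall use the following result of Holmes [6, Theorem 5 and (A.1)]. If a norm is Fréchet differentiable, with gradient $G$, and $K$ is a convex Chebyshev set, then $d_K$ is of class $C^1$ outside $K$, and there
$$\nabla d_K(z)=G(z-P_K(z)).\tag{4.1}$$

**Theorem 3.** *For each $\varepsilon>0$ there is a strictly convex $C^\infty$ norm on $X$, within a factor $1+\varepsilon$ of the Hilbert norm, with the following property. The points of $X\setminus K$ at which $d_K$ is twice differentiable, or $P_K$ is differentiable, form a set of the first category.*

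**Proof.** Choose a measurable $\pi$-periodic set $A\subset R$ such that both $A$ and its complement meet every interval in positive measure. For small $\alpha>0$ put
$$\varrho=1+\alpha1_A,\qquad h(\theta)=\frac12\int_{\theta-\pi}^{\theta}\varrho(u)\sin(\theta-u)\,du.$$
Then $1\le h\le1+\alpha$, $h'$ is Lipschitz, and $h''+h=\varrho$ almost everywhere. So $h$ is the support function of a symmetric plane convex body $D$ with radius of curvature $\varrho$. Let $\nu$ be the norm with unit ball $D$, and write $e=e(\theta)=(\cos\theta,\sin\theta)$.

The conjugate of $\frac12\nu^2$ takes the value $\frac12s^2h(\theta)^2$ at $se(\theta)$. Its Hessian is, almost everywhere,
$$(he+h'e')\otimes(he+h'e')+h\varrho\;e'\otimes e'.$$
This is bounded and positive, with determinant $h^3\varrho\ge1$. Thus the conjugate is pinched, and hence so is $\nu$. Give $X$ a norm furnished by Theorem 2. For small $\alpha$ it can be taken within a factor $1+\varepsilon$ of the Hilbert norm. Since $X$ is reflexive and strictly convex, $K$ is a Chebyshev set.

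We have $d_K(x,y)=d(x)$, where $d$ is the $\nu$-distance to the unit disc. For $s>0$ the curve $\{d=s\}$ bounds the sum of the disc and $sD$. It is strictly convex and of class $C^1$, and its arc length, as a function of the angle $\theta$ of the outer normal, is
$$\ell(\theta)=\int_0^\theta(1+s\varrho(u))\,du.$$
The quantities $s=d(x)$ and $\theta=\arg\nabla d(x)$ define a homeomorphism of the exterior of the disc onto the product of $(0,\infty)$ and a circle.

Suppose $d$ is twice differentiable at the point with coordinates $(s,\theta_0)$. Then along the level curve $\theta$ is a differentiable function of arc length at that point. As $\ell$ is bi-Lipschitz, $\ell$ is differentiable at $\theta_0$. Hence the averages of $1_A$ over $[\theta_0,\theta_0+u]$ converge as $u\to0+$.

For each $m\ge1$, however, the set of $\theta_0$ for which some such average with $0<u<1/m$ exceeds $2/3$ is open. It is dense by the Lebesgue density theorem. The same holds with "is less than $1/3$" in place of "exceeds $2/3$". So $\theta_0$ is confined to a set of the first category, and this proves the assertion about $d_K$. Finally, by (4.1), $d_K$ is twice differentiable at every exterior point where $P_K$ is differentiable. q.e.d.

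In particular, $d_K$ is of class $C^2$ on no nonempty open subset of $X\setminus K$.

## APPENDIX

**An example in $L^4$.** The distance functions obtained above are convex functions of finitely many variables, and so have second derivatives almost everywhere in those variables. When infinitely many variables enter, the second derivative can be absent at every exterior point, even if the fourth power of the norm is a polynomial. The mechanism is the familiar failure of Fréchet differentiability for nonlinear superposition operators on $L^2$ (cf. Vaĭnberg [15]). For the Hilbert norm, Fitzpatrick and Phelps [4, §5] obtained a nondifferentiable projection by relaxing the smoothness of the boundary. Here the boundary is analytic.

**Theorem 4.** *There is a bounded linear surjection $\Lambda:L^4\to L^2$ such that, for each $\delta\ge0$, the set $K=\{z:\|\Lambda z\|_2\le\delta\}$ has the following properties. At no point outside $K$ is $d_K$ twice Fréchet differentiable, and at no such point does $P_K$ satisfy a pointwise Hölder condition of order greater than $1/2$.*

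For $\delta=0$ the set $K$ is a subspace. For $\delta>0$ it is an unbounded convex body whose boundary is a quadric.

**Proof.** We realize $L^4$ as the $\ell^4$-sum of two copies of $L^4(0,1)$, and write $L^2=L^2(0,1)$. Let $W$ be the linear map carrying an orthonormal basis of $L^2$ to independent standard Gaussian variables on $(0,1)$. Then $W$ is isometric into $L^2$ and bounded into $L^4(0,1)$, and $\|Ww\|_{4/3}=c\|w\|_2$ for a constant $c>0$. Define $\Lambda$ by its adjoint,
$$\Lambda^*w=(c^{-1}Ww,\;w).$$
The map $V\xi=(cW\xi,0)$ is a bounded right inverse of $\Lambda$.

We have $\frac14d_K^4=\psi\circ\Lambda$, where
$$\psi(\xi)=\inf\{\tfrac14\|z\|_4^4:\|\xi-\Lambda z\|_2\le\delta\}=\tfrac14d_K(V\xi)^4.$$
This function is continuous and convex, and by the result quoted in §4 it is differentiable for $\|\xi\|_2>\delta$. Its conjugate is
$$\psi^*(w)=\delta\|w\|_2+\tfrac34\|\Lambda^*w\|_{4/3}^{4/3}=\delta\|w\|_2+\tfrac34\|w\|_2^{4/3}+\tfrac34\int_0^1|w|^{4/3}.$$
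At $w\ne0$ the conjugate has the Gateaux gradient
$$S(w)=\mu(w)w+w^{1/3},\qquad\mu(w)=\delta\|w\|_2^{-1}+\|w\|_2^{-2/3},$$
the cube root being the real one. For $\|\xi\|_2>\delta$ we have $\nabla\psi(\xi)\ne0$, since $\psi(\xi)>\min\psi$. For such $\xi$, therefore, $w=\nabla\psi(\xi)$ if and only if $w\ne0$ and $\xi=S(w)$.

Fix $z\notin K$, and put $\xi=\Lambda z$ and $w=\nabla\psi(\xi)$. Let $\gamma$ belong to the essential range of $w$. Choose sets $A_j$ of positive measure $m_j\to0$ on which $|w-\gamma|\le1/j$. For fixed $\tau>0$ let $w_j=w+\tau1_{A_j}$. Then $\|w_j\|_2=\|w\|_2+O(m_j)$, and so, in $L^2$,
$$S(w_j)-\xi=\sigma(\tau)1_{A_j}+o(m_j^{1/2}),\qquad\sigma(\tau)=\mu(w)\tau+(\gamma+\tau)^{1/3}-\gamma^{1/3}>0.\tag{A.1}$$

Suppose $d_K$ were twice differentiable at $z$. Since $\psi(\xi+\zeta)=\frac14d_K(z+V\zeta)^4$, the map $\nabla\psi$ would have a derivative $B$ at $\xi$. By (A.1),
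$$\tau1_{A_j}=\sigma(\tau)B1_{A_j}+o(m_j^{1/2}).$$
The single sequence $m_j^{-1/2}\|B1_{A_j}\|_2$ would then converge to $\tau/\sigma(\tau)$ for every $\tau>0$. This is impossible, because $\sigma$ is not linear.

Finally, (4.1) gives $(z-P_K(z))^3=\Lambda^*w$, so the second component of $z-P_K(z)$ is $w^{1/3}$. Take $\tau=1$ and $z_j=z+V(S(w_j)-\xi)$. Then $\|z_j-z\|_4=O(m_j^{1/2})$ by (A.1), while for large $j$
$$\|P_K(z_j)-P_K(z)\|_4\ge\|w_j^{1/3}-w^{1/3}\|_4-\|z_j-z\|_4\ge c'm_j^{1/4},$$
with $c'>0$. This excludes every Hölder condition of order greater than $1/2$ at $z$. q.e.d.
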